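\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\NN}{\mathcal N}
\newcommand{\tT}{\mathrm T}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\id}{id}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{Beyond the square-root rate of Accelerated Stein Variational Gradient Descent -- Local Analysis of Bilinear Kernel Schedules for Gaussian target distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a centered Gaussian target with covariance $Q$ and a fixed bilinear kernel $x^\tT Ay+1$, Stein and Li tuned the linearization of accelerated Stein variational gradient descent (ASVGD). They arrived at a rate $1-\Theta(\kappa^{-1/2})$, where $\kappa$ is the condition number of $Q$. We ask how far this local rate can be improved. With constant parameters, no scalar kernel with bounded linearization improves it. With varying parameters, it can be improved without limit. We construct a cycle of four steps under which the covariance of centered particles converges locally quadratically. The cycle has one negative momentum coefficient, and its bilinear kernels and step sizes are computed from the particles and their scores.

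For the linearized iteration with kernel matrices commuting with $Q$, we prove two worst-case lower bounds that explain this design. If the momentum is restarted whenever the kernel changes, then in sufficiently high dimension $\kappa^{1/2-o(1)}$ steps are needed to halve the error, whatever the kernels, step sizes and damping. If all momentum coefficients are nonnegative, then no number of steps suffices for all targets.
\end{abstract}

\section{Introduction}

Sampling algorithms tend to slow down when the target has very different length scales in different directions. Stein variational gradient descent (SVGD) \cite{LW} moves interacting particles along a kernel-smoothed gradient, so one may hope to compensate for anisotropy through the kernel. Matrix-valued kernels \cite{WTBL} and Newton variants \cite{DCMSS} precondition the gradient directly. A scalar kernel can only reweight the contributions of the particles, and it is less clear what this can achieve.

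Gaussian targets and bilinear kernels form the basic test case \cite{LGBP}. Building on \cite{WL}, Stein and Li introduced a momentum method, ASVGD \cite{SLconf}, and in \cite{SL} they tuned it for the kernel $x^\tT Ay+1$. For the target $\NN(0,Q)$ and $A$ commuting with $Q$, their Theorem~5.2 selects $A\propto\id$ and gives the linearized rate
\begin{equation}\label{eq:rho}
\rho=\frac{\sqrt{(\kappa+\kappa^{-1})/2}-1}{\sqrt{(\kappa+\kappa^{-1})/2}+1},
\qquad \kappa=\frac{\lambda_{\max}(Q)}{\lambda_{\min}(Q)}.
\end{equation}

Kernels that vary in time appear in \cite[Rem.~5.1]{SL} and in the adaptive methods \cite{ALHX,MWWZ}. Chebyshev step sizes for SVGD are used in \cite{KT}, and cyclic step sizes improve the heavy-ball method when the spectrum has gaps \cite{GSDTP}. There are also query lower bounds for sampling \cite{CDLLN} and for Gaussian variational inference \cite{PJC}. These do not address our question, because $d+1$ gradient evaluations determine a Gaussian on $\R^d$. Any obstruction here has to come from the form of the iteration.

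In this paper, we let the kernel, the damping and the step size change at every step. Our main example, Theorem~\ref{thm:cycle}, is a four-step cycle that converges locally quadratically for every centered Gaussian target and centered particles. It carries momentum across changes of the kernel. Our main lower bound, Theorem~\ref{thm:lower}, shows that this feature is essential for kernel matrices commuting with $Q$. Without it, the exponent $\frac12$ in the linearized rate cannot be improved uniformly in the dimension. The classical argument by polynomial approximation \cite{DTT} does not give this bound, since every step may now use an arbitrary nonnegative function on the spectrum of $Q$. We replace it by an inequality for logarithmic integrals in two variables.

\paragraph{Outline}
Section~\ref{sec:setup} recalls ASVGD and its linearization. Section~\ref{sec:main} treats constant parameters, then the cycle, and then the lower bounds for schedules. Section~\ref{sec:end} lists what remains open. The proofs are in the appendices.

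\paragraph{Notation}
We write $\Sym(B)=\frac12(B+B^\tT)$. The target is $\nu=\NN(b,Q)\propto e^{-f}$, and $b=0$ unless stated otherwise. The eigenvalues of $Q$ are $q_i$, and $P=Q^{-1}$, $p_i=q_i^{-1}$. Matrix entries refer to an orthonormal eigenbasis of $Q$. Matrices carry the Frobenius norm, and linear maps on spaces of matrices or functions carry the operator norm. The constant $C$ may change from line to line.

\section{Accelerated Stein Variational Gradient Descent with Schedules}\label{sec:setup}

\paragraph{The particle algorithm}
Let the rows of $X_k,Y_k\in\R^{N\times d}$ be the positions and velocities of the particles. We use \cite[Algorithm~1]{SL} for the bilinear kernel, with the velocity update written first and with step-dependent parameters. Starting from $Y_0=0$,
\begin{equation}\label{eq:alg}
\begin{aligned}
Y_k&=\beta_kY_{k-1}+h_k\Big((1+\iota_k)X_{k-1}A_k-\tfrac1N\mathbf K_k\nabla f(X_{k-1})\Big),\\
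X_k&=X_{k-1}+h_kY_k.
\end{aligned}
\end{equation}
Here $\mathbf K_k=X_{k-1}A_kX_{k-1}^\tT+\mathbf 1\mathbf 1^\tT$ is the Gram matrix, and
\[
\iota_k=\tr\big(Y_{k-1}^\tT\mathbf K_k(\mathbf K_k+\varepsilon\id)^{-2}Y_{k-1}\big)
\in\Big[0,\frac{\|Y_{k-1}\|^2}{4\varepsilon}\Big]
\]
is the interaction term, with a fixed regularization parameter $\varepsilon>0$. A \emph{schedule} is a sequence of matrices $A_k\succeq0$, step sizes $h_k>0$ and momentum coefficients $\beta_k\in\R$. The choice $\beta_k=0$ is a \emph{restart}. The Euler discretization of a damping $\alpha\ge0$ gives $\beta=1-h\alpha$, so $h\alpha=2$ corresponds to $\beta=-1$.

The particles are \emph{centered} if $\mathbf 1^\tT X_0=0$. They then remain centered. With $\Sigma(X)=X^\tT X/N$, the bracket in \eqref{eq:alg} equals $\Psi_{A_k}(X_{k-1})+\iota_kX_{k-1}A_k$, where
\[
\Psi_A(X)=XA\big(\id-\Sigma(X)P\big).
\]

\paragraph{The linearization}
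The term $\iota_k$ is of second order. At equilibrium, the error $e_k=\Sigma(X_k)-Q$ therefore obeys, to first order,
\begin{equation}\label{eq:lin}
y_k=\beta_ky_{k-1}-h_kL_ke_{k-1},\qquad e_k=e_{k-1}+h_ky_k,\qquad y_0=0,
\end{equation}
where $L_k=L_{A_k}$ and $L_AE=2\Sym(QAEP)$. We write $e_n=R_ne_0$. If $A=\diag(a_i)$, then
\begin{equation}\label{eq:symbol}
(L_AE)_{ij}=\Big(a_i\frac{q_i}{q_j}+a_j\frac{q_j}{q_i}\Big)E_{ij}.
\end{equation}

For a general positive semidefinite scalar kernel $K$ of polynomial growth, the linearization acts on relative density perturbations $\varphi\in L^2(\nu)$ of mean zero; compare \cite{DNS}. It is \eqref{eq:lin} with the operator defined by
\begin{equation}\label{eq:form}
\langle\varphi,L_K\varphi'\rangle=\iint K(x,y)\,\nabla\varphi(x)\cdot\nabla\varphi'(y)\dd\nu(x)\dd\nu(y).
\end{equation}
We only consider kernels for which this form extends from polynomials to a bounded form. With $z=Q^{-1/2}(x-b)$, the function
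\begin{equation}\label{eq:pert}
\varphi_{m,Z}=m^\tT z+\tfrac12(z^\tT Zz-\tr Z),\qquad Z=Z^\tT,
\end{equation}
perturbs the mean by $Q^{1/2}m$ and the covariance by $Q^{1/2}ZQ^{1/2}$. For $K=x^\tT Ay+1$ and $m=b=0$, formula \eqref{eq:form} gives back $L_A$.

\section{Limits of Kernel and Damping Selection on Gaussians}\label{sec:main}

\subsection{Constant parameters}

We first check that neither non-commuting matrices nor nonlinear kernels improve \eqref{eq:rho}.

\begin{prop}[Optimality among scalar kernels]\label{prop:const}
Let $d\ge2$, and run \eqref{eq:lin} with constant $h$, $\beta$ and $L_k=L_K$. Then $\limsup_n\|R_n\varphi_{0,Z}\|^{1/n}\ge\rho$ for some $Z$. On covariance perturbations, the rate $\rho$ is attained by $K=x^\tT y+1$, $\beta=\rho^2$ and $h=(1-\rho)/\sqrt2$.
\end{prop}
\begin{proof}See Appendix~\ref{app:const}.\end{proof}

\begin{remark}[Choice of discretization]
The attaining parameters are Polyak's \cite{P}. In \cite[Thm.~5.2]{SL}, the rate $\rho$ is attributed to the explicit Euler scheme, but the system matrix there has non-real eigenvalues. For $A=\id$ and the stated $h,\alpha$, the Euler iteration has an eigenvalue of squared modulus $1-h\alpha+h^2(\kappa+\kappa^{-1})$, which tends to $5$ as $\kappa\to\infty$. The rate is correct for the semi-implicit scheme \eqref{eq:lin}, which is the one used by the particle algorithm.
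\end{remark}

\subsection{A cycle with quadratic convergence}

No single $L_A$ is well conditioned when $\kappa$ is large. However, the identity is a signed sum of three squares of such operators.

\begin{lemma}[Three squares]\label{lem:squares}
For $\Sigma\succ0$ let
\[
G_1=5\Sigma^{-2}+14\id+5\Sigma^2,\quad
G_2=4\Sigma^{-2}+10\id+3\Sigma^2,\quad
G_3=\tfrac12(3\Sigma^{-2}+10\id+4\Sigma^2).
\]
Then $G_1\succ G_2\succ G_3\succ0$. For $\Sigma=Q$ we have $L_{G_2}^2+4L_{G_3}^2-L_{G_1}^2=8\id$.
\end{lemma}
\begin{proof}
The ordering holds coefficient by coefficient. Put $s=q_i^2+q_j^2$ and $s'=q_i^4+q_j^4$. By \eqref{eq:symbol}, the identity is equivalent to
\[
(8+10s+3s')^2+(6+10s+4s')^2-(10+14s+5s')^2=8q_i^2q_j^2.
\]
Both sides equal $4s^2-4s'$.
\end{proof}

To produce these squares, we apply small forces that cancel to first order and follow the remaining velocity with a long step. The principle is that of Kapitza's pendulum and of vibrational control \cite{Ka,Me}. One reversal of the velocity supplies the minus sign. Negative momentum has been used for a different purpose in games \cite{Gi}.

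\begin{definition}[The cycle]\label{def:cycle}
Given $\eta>0$ and $X_0$, evaluate $G_1,G_2,G_3$ at $\Sigma(X_0)$, set $Y_0=0$, and perform four steps of \eqref{eq:alg} with
\[
\begin{array}{c|cccc}
k&1&2&3&4\\\hline
\beta_k&0&-1&1&1\\
h_k&1&1&4&1/(8\eta^2)\\
h_kA_k&\eta G_1&\eta(G_1-G_2)&\eta(G_2-G_3)&\eta G_3
\end{array}
\]
All four matrices $A_k$ are positive definite.
\end{definition}

\begin{theorem}[Improvement without limit]\label{thm:cycle}
Let $Q\succ0$.
\begin{enumerate}
\item Let $b=0$ and $N>d$. There are $c,C>0$, depending on $Q,N,\varepsilon$, with the following property. If $X_0$ is centered, $e=\|\Sigma(X_0)-Q\|\le c$ and $0<\eta\le c$, then
\[
\|\Sigma(X_4)-Q\|\le C(\eta+e)\,e.
\]
In particular, the linearized cycle satisfies $\|R_4\|\le C\eta$.
\item In the same setting, repeat the cycle with $\eta=\|\id-N^{-1}X_0^\tT\nabla f(X_0)\|$ recomputed each time, stopping if $\eta=0$. Then the covariance converges locally quadratically to $Q$.
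\item Let $b$ be arbitrary and $\epsilon>0$. There is a schedule of eleven steps, depending on $b,Q,\epsilon$, such that $\|R_{11}\varphi_{m,Z}\|\le\epsilon\|\varphi_{m,Z}\|$ for all $m,Z$. Its kernels are positive multiples of shifted bilinear kernels $(x-a)^\tT A(y-a)+1$ with $A\succ0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:cycle}.\end{proof}

\begin{remark}[Constant step size]
In the linearized iteration, the same map $R_4$ can be produced by seven steps with $h_k=1$ and $|\beta_k|\le1$. Let $D_k=h_k+\dots+h_4$. Give step $k$ the length $D_k$, keep the product $h_kA_k$, and negate $\beta_k$. After each step $k\le3$, insert a step with $A=0$, $\beta=-1$ and length $D_{k+1}$. The net displacements are unchanged, and the seven step sizes are nonincreasing. Using $h_ky_k$ as the velocity gives unit steps with parameters $h_k^2A_k$ and $\beta_kh_k/h_{k-1}$.
\end{remark}

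\begin{remark}[Scope]
The neighborhood in Theorem~\ref{thm:cycle} depends on $Q$, and the last step amplifies rounding errors. The theorem concerns the local rate in exact arithmetic, which is the criterion of \cite{SL}. We make no claim about global convergence.
\end{remark}

\subsection{Lower bounds for schedules}

We call a schedule \emph{commuting} if every $A_k$ commutes with $Q$, as in \cite[Thm.~5.2]{SL}. This covers the linearization of all rules $A_k=\phi_k(\Sigma)$ with continuous scalar functions $\phi_k\ge0$, because $\Psi_A$ vanishes at equilibrium. A schedule is \emph{restarted} if $\beta_k=0$ whenever $A_k$ is not a positive multiple of $A_{k-1}$. This includes SVGD with any sequence of bilinear kernels, and ASVGD with one bilinear kernel and any damping and step sizes.

Let $Q_{\kappa,d}$ have the eigenvalues $\kappa^{-(i-1)/(d-1)}$, $1\le i\le d$.

\begin{theorem}[The square-root barrier]\label{thm:lower}
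For every $\delta>0$ there is $\kappa_0$ such that the following holds for all $\kappa\ge\kappa_0$, $n\ge1$ and $d\ge n^6\kappa^8$. For $Q=Q_{\kappa,d}$, every restarted commuting schedule satisfies
\[
\|R_n\|\ge\exp\big(-n\kappa^{-1/2+\delta}\big).
\]
\end{theorem}
\begin{proof}See Appendices~\ref{app:log} and~\ref{app:lower}.\end{proof}

The schedule may depend on $Q$ in any way. The exponent $\frac12$ is optimal by Proposition~\ref{prop:const}. Some condition on $d$ is necessary, because $d(d+1)/2$ steps without momentum can annihilate the entries of the error one at a time.

Finally, the negative momentum coefficient cannot be avoided either.

\begin{prop}[Nonnegative momentum]\label{prop:positive}
Let $n\ge1$, $d=2n^2+1$, $\kappa\ge16^{2n^2(n+1)}$ and $Q=Q_{\kappa,d}$. Every commuting schedule with all $\beta_k\ge0$ satisfies $\|R_n\|\ge\frac12$. Thus such schedules need $\Omega((\log\kappa)^{1/3})$ steps in the worst case to halve the error.
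\end{prop}
\begin{proof}See Appendix~\ref{app:positive}.\end{proof}

\section{Conclusion and future directions}\label{sec:end}

For centered Gaussian targets, the local rate \eqref{eq:rho} is exactly optimal for constant parameters. Among commuting schedules in high dimension, its exponent remains optimal when the kernel varies without momentum, and when the momentum varies with one kernel. Combining the two gives local quadratic convergence.

We do not know whether Theorem~\ref{thm:lower} extends to non-commuting schedules. For commuting schedules with nonnegative momentum, we leave a gap between $(\log\kappa)^{1/3}$ and $\sqrt\kappa$. It would also be useful to globalize the cycle and to find an analogue for non-Gaussian targets.

\appendix

\section{Well-known theorems and auxiliary propositions}

We use two facts about a connected multigraph with real edge weights. By Kirchhoff's theorem, the determinant of its Laplacian with the row and column of one vertex deleted is the sum, over spanning trees, of the products of their edge weights. By \cite{B}, for spanning trees $T,T^*$ there is a bijection $\phi\colon T\setminus T^*\to T^*\setminus T$ such that every $T^*-\phi(e)+e$ is a spanning tree.

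Expanding the logarithm gives, for $0<c<\frac12$,
\begin{equation}\label{eq:U}
U(c)\coloneqq\int_\R\log|1-e^\xi|\,e^{-c\xi}\dd\xi
=\frac1{c^2}-\sum_{k\ge1}\frac2{k^2-c^2}=\frac\pi c\cot\pi c.
\end{equation}
Thus $U$ is positive and decreasing, and $U(c_1)U(c_2)=\pi^2/(c_1c_2)$ if $c_1+c_2=\frac12$.

The numerical constants in the next lemma matter, because their product has to be less than $2$.

\begin{lemma}[Gamma function estimate]\label{lem:gamma}
Let $s_j=\sigma_j+i\tau_j$ with $\sigma_j>0$ and $\sigma_1+\sigma_2=\frac14$. Put $\chi_j(\tau)=|1+2\pi i\tau|^{1/4}/|\sigma_j+i\tau|$. Then
\[
\left|\frac{\Gamma(-s_1)\Gamma(-s_2)}{\Gamma(1-s_1-s_2)}\right|\le1.09\,\chi_1(\tau_1)\chi_2(\tau_2),
\qquad
\|\chi_1\|_{L^2}\|\chi_2\|_{L^2}\le\frac{1.71\,\pi}{\sqrt{\sigma_1\sigma_2}}.
\]
\end{lemma}
\begin{proof}
We have $|\Gamma(-s_j)|=|\Gamma(1-s_j)|/|s_j|$. For $x>0$, $|\Gamma(x+i\tau)|$ is even in $\tau$ and decreases in $|\tau|$, so we may assume $\tau_j\ge0$. Put
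\[
g(\tau)=|\Gamma(\tfrac12+i\tau)|=\sqrt{\pi/\cosh\pi\tau},\qquad a(\tau)=\tau\coth\pi\tau,
\]
so that $|\Gamma(1+i\tau)|=ga^{1/2}$. The function $\Re(\log\Gamma)''$ is bounded and harmonic on $\Re z\ge\frac12$. By the reflection formula, its boundary values are $\pi^2/(2\cosh^2\pi\tau)>0$. Hence $x\mapsto\log|\Gamma(x+i\tau)|$ is convex on $[\frac12,\infty)$, and
\[
|\Gamma(1-s_j)|\le g(\tau_j)a(\tau_j)^{1/2-\sigma_j}.
\]
For $z=\frac34+i\tau$, Euler's product gives
\[
\left|\frac{\Gamma(z-\frac14)\Gamma(z+\frac14)}{\Gamma(z)^2}\right|
=\prod_{k\ge0}\Big|1-\frac1{16(z+k)^2}\Big|^{-1}
\le\frac{\Gamma(\frac12)}{\Gamma(\frac34)^2}=1.1803\ldots<1.09^2.
\]
So $|\Gamma(\frac34+i\tau)|\ge ga^{1/4}/1.09$. Since $a$ increases on $[0,\infty)$, we have $a(\tau_1+\tau_2)^{1/4}\ge a(\tau_1)^{\sigma_2}a(\tau_2)^{\sigma_1}$. With $T_j=\tanh\pi\tau_j$,
\[
\frac{g(\tau_1)^2g(\tau_2)^2}{g(\tau_1+\tau_2)^2}=\pi(1+T_1T_2)\le\pi\prod_j(1+T_j^2)^{1/2}.
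\]
Together these bounds give
\[
\left|\frac{\Gamma(1-s_1)\Gamma(1-s_2)}{\Gamma(1-s_1-s_2)}\right|
\le1.09\prod_j\big(\pi a(\tau_j)(1+T_j^2)\big)^{1/4}.
\]
The first claim follows from $\pi a(\tau_j)(1+T_j^2)=2\pi\tau_j\coth2\pi\tau_j\le|1+2\pi i\tau_j|$.

Let $W$ be a standard Cauchy variable, $\lambda_j=2\pi\sigma_j$ and $z=1+i\lambda_jW$. Then $\|\chi_j\|^2=(\pi/\sigma_j)\,\mathbb E|\sqrt z|$. Since $|\arg\sqrt z|\le\pi/4$,
\[
|\sqrt z|\le\Re\sqrt z+(\sqrt2-1)|\Im\sqrt z|.
\]
Poisson's formula in the lower half-plane gives $\mathbb E\sqrt z=\sqrt{1+\lambda_j}$. Also $|\Im\sqrt z|\le\sqrt{\lambda_j|W|/2}$ and $\mathbb E\sqrt{|W|}=\sqrt2$. Therefore
\[
\mathbb E|\sqrt z|\le\sqrt{1+\lambda_j}+(\sqrt2-1)\sqrt{\lambda_j}.
\]
The right side is concave in $\lambda_j$, and $\lambda_1+\lambda_2=\pi/2$. The geometric mean of its two values is thus at most its value at $\pi/4$, which is $1.703\ldots$.
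\end{proof}

\section{Proofs and calculations}

\subsection{Proof of Proposition~\ref{prop:const}}\label{app:const}

Let $q_1,q_2$ be the extreme eigenvalues of $Q$. Consider the three unit vectors $(z_1^2-1)/\sqrt2$, $(z_2^2-1)/\sqrt2$ and $z_1z_2$. With $k_i=\iint K(x,y)z_i(x)z_i(y)\dd\nu\dd\nu$, their Rayleigh quotients are $\lambda_{11}=2k_1/q_1$, $\lambda_{22}=2k_2/q_2$ and
\begin{equation}\label{eq:rayleigh}
\lambda_{12}=\frac{k_2}{q_1}+\frac{k_1}{q_2}\ge\frac{\kappa+\kappa^{-1}}2\min(\lambda_{11},\lambda_{22}).
\end{equation}
We have $R_n=r_n(L_K)$, where
\[
\sum_{n\ge0}r_n(\lambda)x^n=\frac{1-\beta x}{(1-x)(1-\beta x)+h^2\lambda x}.
\]
Suppose that all three vectors have asymptotic rate smaller than some $r<1$. Then $\sum_nr^{-2n}r_n(\lambda)^2<\infty$ for almost every $\lambda$ with respect to their spectral measures. Such a $\lambda$ is positive, because $r_n(0)=1$. The numerator and denominator above are then coprime, so the denominator equals $(1-\zeta_1x)(1-\zeta_2x)$ with $|\zeta_j|\le r$. Setting $x=1$ gives $(1-r)^2\le h^2\lambda\le(1+r)^2$. The three Rayleigh quotients obey the same bounds, and \eqref{eq:rayleigh} yields $r\ge\rho$.

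For $A=\id$, the eigenvalues \eqref{eq:symbol} lie in $[2,\kappa+\kappa^{-1}]$. With the stated parameters, $h^2\lambda\in[(1-\rho)^2,(1+\rho)^2]$. Hence $\zeta_1,\zeta_2$ are complex conjugates with product $\rho^2$. \qed

\subsection{Proof of Theorem~\ref{thm:cycle}}\label{app:cycle}

\textbf{1.} All estimates are uniform for small $e$ and $\eta$. Write $\Psi_i=\Psi_{G_i}$, with $G_i$ frozen during the cycle. These are polynomial maps with bounded coefficients, and $\Psi_i(X_0)=O(e)$. Since $h_kA_k=O(\eta)$, induction shows that $Y_k$ and $X_k-X_0$ are $O(\eta e)$ for $k\le3$. Each interaction term therefore contributes $O(\eta^3e^2)$. As $\Psi_A$ is linear in $A$,
\[
Y_1=\eta\Psi_1(X_0),\qquad Y_i=-\eta\Psi_i(X_0)+O(\eta^2e)\quad(i=2,3),
\]
and
\[
Y_4=\eta\sum_{i=1}^3\big(\Psi_i(X_i)-\Psi_i(X_{i-1})\big)+O(\eta^3e^2).
\]
Inserting $X_i-X_{i-1}=h_iY_i$ and expanding, we obtain
\begin{equation}\label{eq:X4}
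X_4-X_0=\tfrac18\big(D\Psi_1[\Psi_1]-D\Psi_2[\Psi_2]-4D\Psi_3[\Psi_3]\big)+O(\eta e).
\end{equation}
Here and below all maps are evaluated at $X_0$. In particular, $X_4-X_0=O(e)$.

Let $E=\Sigma(X_0)-Q$. From the definition of $\Psi_A$,
\[
D\Sigma[\Psi_A]=-L_AE+O(e^2),\qquad
D\Psi_A[V]=-VAEP-X_0A\,D\Sigma[V]\,P.
\]
Thus $D\Sigma\big[D\Psi_A[V]\big]=-L_AD\Sigma[V]+O(e\|V\|)$, and so $D\Sigma\big[D\Psi_i[\Psi_i]\big]=L_{G_i}^2E+O(e^2)$. Evaluating $G_i$ at $Q$ instead of $\Sigma(X_0)$ costs another $O(e^2)$. Now \eqref{eq:X4} and Lemma~\ref{lem:squares} give
\[
\Sigma(X_4)-Q=E+\tfrac18\big(L_{G_1}^2-L_{G_2}^2-4L_{G_3}^2\big)E+O(\eta e+e^2)=O(\eta e+e^2).
\]
Letting $e\to0$ with $\eta$ fixed gives the bound on $R_4$.

\textbf{2.} For this choice, $\eta=\|EP\|\le Ce$, so part 1 bounds the next error by $Ce^2$.

\textbf{3.} Consider the kernels
\[
K(x,y)=\begin{pmatrix}1\\z(x)\end{pmatrix}^{\tT}T\begin{pmatrix}1\\z(y)\end{pmatrix},
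\qquad T=\begin{pmatrix}\gamma&v^\tT\\v&B\end{pmatrix}.
\]
For $T\succ0$, completing the square shows that $K$ has the required form. By continuity, it suffices to construct a schedule with $T\succeq0$. Since $\|\varphi_{m,Z}\|^2=\|m\|^2+\frac12\|Z\|^2$, formula \eqref{eq:form} gives, in the coordinates \eqref{eq:pert},
\[
L_K(m,Z)=\Big(P(\gamma m+Zv),\ 2\Sym\big(P(mv^\tT+ZB)\big)\Big).
\]
Run the cycle with $\Sigma=Q$ and the kernels $(x-b)^\tT A_k(y-b)$. By part 1, its linearization converges to $\Pi(m,Z)=(m,0)$ as $\eta\to0$.

Between two such cycles we insert three steps with $\beta=0$ and $h=1$. Let $p_1=\max_ip_i$, with eigenvector $\mathbf e_1$. The first and third steps use a small $\gamma>0$, $v=-\mathbf e_1$ and $B=\gamma^{-1}\id$, for which $T\succeq0$. The second uses $\gamma=0$, $v=0$ and $B=\diag(g_i)$, where
\[
p_ig_1+p_1g_i=1+\frac1{(1+\delta_{i1})p_i^2}.
\]
All $g_i$ are positive, because $p_ig_1\le p_1g_1=\frac12+\frac1{4p_1^2}$.

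Starting from $(m,0)$, the first step gives the mean $(\id-\gamma P)m$ and $Z_{i1}=(1+\delta_{i1})p_im_i$. After the second step, $Z_{i1}=-m_i/p_i$. After the third, the mean is $(\id-\gamma P)^2m-m$. Hence, as $\eta\to0$, the eleven steps converge to
\[
(m,Z)\mapsto\big((\id-\gamma P)^2m-m,\ 0\big).
\]
Choose first $\gamma$ and then $\eta$ small. \qed

\subsection{A logarithmic integral inequality}\label{app:log}

By \eqref{eq:symbol}, a step without momentum multiplies the entry belonging to the variances $u,v$ by $1-\ell(u,v)$, where
\[
\ell(u,v)=\frac{t(u)}v+\frac{t(v)}u
\]
and $t\ge0$ is arbitrary. We construct a measure against which no such step makes progress on average. Throughout, $t$ is measurable, bounded and nonnegative, and vanishes outside a compact subset of $(0,\infty)$.

Fix $0<\delta<\frac14$. For $\Lambda\ge1$ put $\psi(r)=(\frac14-\delta)\sqrt{\Lambda^2+r^2}$ and
\[
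w(u,v)=(uv)^{1/4}e^{-\psi(\log(v/u))},\qquad
\mathrm d\mu=w(u,v)\,\frac{\mathrm du\dd v}{uv}\quad\text{on }(0,\infty)^2.
\]

\begin{prop}\label{prop:log}
There is $\Lambda=\Lambda(\delta)$ such that, for every $t$, the function $\log|1-\ell|$ is $\mu$-integrable and $\int\log|1-\ell|\dd\mu\ge0$.
\end{prop}

Each of the two summands of $\ell$ on its own gives a positive integral. We will show that their interaction cannot cancel these contributions.

Let $c(r)=\frac14-\psi'(r)$. This function takes values in $[\delta,\frac12-\delta]$, is $\Lambda^{-1}$-Lipschitz, and satisfies $c(r)+c(-r)=\frac12$. The weight $w$ is symmetric, and $v\,\partial_v\log w=c(\log(v/u))$. In particular,
\begin{equation}\label{eq:wgrowth}
w(u,\lambda v)\le\max(1,\sqrt\lambda)\,w(u,v).
\end{equation}
Where $t$ is positive, set
\[
F(u)=\sqrt{w(u,t(u))},\quad r_u=\log\frac{t(u)}u,\quad
\xi=\log\frac{t(u)}v,\quad\zeta=\log\frac{t(v)}u.
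\]
Where $t$ vanishes, let $F=0$ and read $e^\xi$ or $e^\zeta$ as zero. Norms of functions on $(0,\infty)$ are taken in $L^2(\mathrm du/u)$. We have $\ell=e^\xi+e^\zeta$, $r_u+r_v=\xi+\zeta$, and
\begin{equation}\label{eq:wF}
w(u,v)=F(u)^2e^{-\bar c_1\xi}=F(v)^2e^{-\bar c_2\zeta}.
\end{equation}
Here $\bar c_1$ is the mean of $c$ between $r_u-\xi$ and $r_u$, and $\bar c_2$ is its mean between $r_v-\zeta$ and $r_v$.

The first lemma controls the singularity of the logarithm. Its Cauchy--Schwarz step follows the sublevel set method of \cite{CCW}.

\begin{lemma}[Sublevel sets]\label{lem:sub}
For $0<s\le\frac12$ we have $\mu\{|1-\ell|\le s\}\le Cs^{1/6}\|F\|^2$, with an absolute constant $C$.
\end{lemma}
\begin{proof}
By symmetry, consider the part where $e^\xi\ge e^\zeta$, so that $\frac14\le e^\xi\le\frac32$. If $e^\zeta\le s^{1/6}$, then $|1-e^\xi|\le2s^{1/6}$. Integrating first in $v$ and using \eqref{eq:wF} bounds the measure of this part by $Cs^{1/6}\|F\|^2$.

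Split the rest into dyadic boxes, with coordinates $u=u_0x$, $v=v_0y$ and $x,y\in[1,2)$. In each box, the remaining set $E$ lies in $I\times J$, where
\[
I=\{x:v_0/4\le t(u)\le3v_0\},\qquad J=\{y:s^{1/6}u_0\le t(v)\le3u_0\}.
\]
On $E$ we have $|xy-f_1(x)-f_2(y)|\le4s$ for certain functions $f_1,f_2$. If both $(x,y)$ and $(x',y)$ lie in $E$, subtraction confines $y$ to a set of measure at most
$\min(1,16s/|x-x'|)\le4\sqrt{s/|x-x'|}$. By Cauchy--Schwarz,
\[
|E|^2\le|J|\iint_{I\times I}4\sqrt{\frac s{|x-x'|}}\dd x\dd x'\le16\sqrt s\,|I||J|.
\]
The box therefore contributes at most $Cs^{1/4}w(u_0,v_0)(|I|+|J|)$.

A given $u$ is counted only for dyadic $v_0\in[t(u)/3,4t(u)]$. A given $v$ is counted only for dyadic $u_0\in[t(v)/3,s^{-1/6}t(v)]$. By \eqref{eq:wgrowth} and a geometric sum,
\[
\sum w(u_0,v_0)|I|\le C\|F\|^2,\qquad\sum w(u_0,v_0)|J|\le Cs^{-1/12}\|F\|^2.
\]
Since $\frac14-\frac1{12}=\frac16$, the claim follows.
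\end{proof}

Next we smooth the singularity. Let $\omega=e^{i\theta}$, where $\theta<\pi$ is so close to $\pi$ that $\sqrt2\cos(\theta/4)\le1.01$. Define the interaction
\[
\Delta(\xi,\zeta)=\log|1+\omega e^\xi|+\log|1+\omega e^\zeta|-\log|1+\omega(e^\xi+e^\zeta)|
\]
and put $H_{c_1,c_2}=\Delta\,e^{-(c_1\xi+c_2\zeta)/2}$.

\begin{lemma}[The interaction]\label{lem:bilinear}
For $c_1,c_2\in[\delta,\frac12]$ we have $|H_{c_1,c_2}|\le C_{\theta,\delta}\,e^{-\delta(|\xi|+|\zeta|)/4}$. If also $c_1+c_2=\frac12$, then for all $F_1,F_2\in L^1\cap L^2(\mathrm du/u)$ vanishing on $\{t=0\}$,
\[
\left|\iint H_{c_1,c_2}(\xi,\zeta)F_1(u)F_2(v)\frac{\mathrm du\dd v}{uv}\right|
\le0.95\big(U(c_1)\|F_1\|^2+U(c_2)\|F_2\|^2\big).
\]
\end{lemma}
\begin{proof}
For $x,y>0$, Frullani's integral gives
\[
\log(1+x)+\log(1+y)-\log(1+x+y)=\int_0^\infty(1-e^{-\lambda x})(1-e^{-\lambda y})e^{-\lambda}\frac{\mathrm d\lambda}\lambda.
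\]
For $s_j=\sigma_j+i\tau_j$ with $0<\sigma_j<1$, integrating against $x^{-s_1-1}y^{-s_2-1}$ yields $\Gamma(-s_1)\Gamma(-s_2)\Gamma(s)$, where $s=s_1+s_2$. Apply Mellin inversion. By Stirling's formula, the inversion integral continues analytically, and converges absolutely, when $(x,y)$ is multiplied by any complex number outside $(-\infty,0]$. Averaging over $\omega$ and $\bar\omega$ gives
\begin{equation}\label{eq:mellin}
\Delta(\xi,\zeta)=\frac1{4\pi^2}\iint Me^{s_1\xi+s_2\zeta}\dd\tau_1\dd\tau_2,
\qquad M=\Gamma(-s_1)\Gamma(-s_2)\Gamma(s)\cos\theta s.
\end{equation}
The pointwise bound follows by choosing $\sigma_1=\delta/4$ if $\xi\ge0$ and $\sigma_1=\frac12$ otherwise, and likewise $\sigma_2$.

Now take $\sigma_j=c_j/2$, so that $s=\frac14+i\tau$. Then
\[
|\cos\theta s|^2=\cos^2(\theta/4)+\sinh^2\theta\tau
\le1.01^2\big(\tfrac12+\sinh^2\pi\tau\big)=1.01^2|\sin\pi s|^2.
\]
The reflection formula and Lemma~\ref{lem:gamma} give $|M|\le1.01\cdot1.09\,\pi\,\chi_1(\tau_1)\chi_2(\tau_2)$. By \eqref{eq:mellin} and Fubini's theorem, the integral in the lemma equals $(4\pi^2)^{-1}\iint M\Phi_1\Phi_2\dd\tau_1\dd\tau_2$, where
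\[
\Phi_1=\int F_1(u)t(u)^{i\tau_1}u^{-i\tau_2}\frac{\mathrm du}u,\qquad
\Phi_2=\int F_2(v)t(v)^{i\tau_2}v^{-i\tau_1}\frac{\mathrm dv}v.
\]
The unknown function $t$ now appears only in phases. By Plancherel's theorem,
\[
\int|\Phi_1|^2\dd\tau_2=2\pi\|F_1\|^2\ \text{ for every }\tau_1,\qquad
\int|\Phi_2|^2\dd\tau_1=2\pi\|F_2\|^2\ \text{ for every }\tau_2.
\]
Apply Cauchy--Schwarz to $\chi_1(\tau_1)\Phi_1$ and $\chi_2(\tau_2)\Phi_2$. By Lemma~\ref{lem:gamma}, the integral is at most
\[
1.01\cdot1.09\cdot1.71\,\frac\pi{\sqrt{c_1c_2}}\|F_1\|\|F_2\|
\le1.9\sqrt{U(c_1)U(c_2)}\,\|F_1\|\|F_2\|
\]
in modulus. The arithmetic--geometric mean inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Put $U_0=U(\frac12-\delta)>0$ and
\[
\mathcal U=\int U(c(r_u))F(u)^2\frac{\mathrm du}u\ \ge\ U_0\|F\|^2.
\]

\textbf{1. Cost of smoothing.} With $\vartheta=|1+\omega|$,
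\[
0\le\log|1+\omega\ell|-\log|1-\ell|=\tfrac12\log\Big(1+\frac{\vartheta^2\ell}{(1-\ell)^2}\Big).
\]
Where $|1-\ell|>\frac12$, this is at most $C\vartheta^2(\min(1,e^\xi)+\min(1,e^\zeta))$. By \eqref{eq:wF}, the integral of this bound is at most $C_\delta\vartheta^2\|F\|^2$. Elsewhere the difference is at most $C(\vartheta/|1-\ell|)^{1/12}$. By Lemma~\ref{lem:sub}, the integral over that set is at most $C\vartheta^{1/12}\|F\|^2$. These constants do not depend on $\Lambda$. Fix $\theta$ so that the total is at most $0.05\,U_0\|F\|^2$. From now on, $C$ may depend on $\delta$ and $\theta$, but not on $\Lambda$ or $t$.

\textbf{2. The separate summands.} We have $|1+\omega e^\xi|\ge|1-e^\xi|$ and
\[
|e^{-\bar c_1\xi}-e^{-c(r_u)\xi}|\le\Lambda^{-1}\xi^2\max(e^{-\delta\xi},e^{-\xi/2}).
\]
Hence \eqref{eq:wF} and \eqref{eq:U} give
\[
\int\log|1+\omega e^\xi|\dd\mu\ge\mathcal U-C\Lambda^{-1}\|F\|^2,
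\]
with an absolutely convergent integral. The same holds with $\zeta$ in place of $\xi$.

\textbf{3. The interaction.} The function $\Delta$ vanishes if $t(u)t(v)=0$. By \eqref{eq:wF},
\[
\int\Delta\dd\mu=\iint H_{\bar c_1,\bar c_2}(\xi,\zeta)F(u)F(v)\frac{\mathrm du\dd v}{uv}.
\]
To freeze the exponents, partition $\R$ into intervals $J$ of length $\sqrt\Lambda$, with a uniformly random offset. Let $r_J$ be the midpoint of $J$, and set
\[
\widetilde H=\sum_J\mathbf 1_{\{r_u\in J\}}\mathbf 1_{\{-r_v\in J\}}H_{c(r_J),c(-r_J)}(\xi,\zeta).
\]
The points $r_u$ and $-r_v$ lie in different intervals with probability at most $|\xi+\zeta|/\sqrt\Lambda$. If both lie in $J$, then
\[
|\bar c_1-c(r_J)|\le\frac{|\xi|+\sqrt\Lambda}\Lambda,\qquad
|\bar c_2-c(-r_J)|\le\frac{|\zeta|+\sqrt\Lambda}\Lambda.
\]
The pointwise bound in Lemma~\ref{lem:bilinear} and the mean value theorem in $(c_1,c_2)$ give
\[
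\mathbb E\,|H_{\bar c_1,\bar c_2}-\widetilde H|\le C\Lambda^{-1/2}e^{-\delta(|\xi|+|\zeta|)/8}.
\]
Moreover,
\[
e^{-\delta(|\xi|+|\zeta|)/8}F(u)F(v)\le\tfrac12\big(e^{-\delta|\xi|/4}F(u)^2+e^{-\delta|\zeta|/4}F(v)^2\big),
\]
and the right side has integral $8\|F\|^2/\delta$. Thus $\Delta$ is $\mu$-integrable, and replacing $H_{\bar c_1,\bar c_2}$ by $\widetilde H$ costs at most $C\Lambda^{-1/2}\|F\|^2$ on average.

For each $J$, apply Lemma~\ref{lem:bilinear} with $F_1=F\mathbf 1_{\{r_u\in J\}}$ and $F_2=F\mathbf 1_{\{-r_v\in J\}}$. Summing over $J$, and using that $U\circ c$ is $C\Lambda^{-1}$-Lipschitz, we get
\[
\int\Delta\dd\mu\le1.9\,\mathcal U+C\Lambda^{-1/2}\|F\|^2.
\]

Combining the three steps,
\[
\int\log|1-\ell|\dd\mu\ge0.1\,\mathcal U-\big(0.05\,U_0+C\Lambda^{-1/2}\big)\|F\|^2.
\]
This is nonnegative once $\Lambda$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

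We prove the bound with $3\delta$ in place of $\delta$, for $0<\delta<\frac16$. Fix $\mu$ as in Proposition~\ref{prop:log}. Constants depend only on $\delta$.

\textbf{1. Removing the momentum.} The eigenvalues of $Q$ are distinct, so all $A_k$ are diagonal. Between two restarts, \eqref{eq:lin} applies a polynomial $r(L_A)$ with $r(0)=1$, whose degree is at most the number of steps. For every root $z\in\mathbb C$ and every $\lambda\ge0$ we have $|1-\lambda/z|\ge\big|1-\lambda/|z|\big|$. By \eqref{eq:symbol}, there are therefore functions $t_1,\dots,t_n\ge0$ on the spectrum of $Q$, possibly zero, with
\begin{equation}\label{eq:product}
\|R_n\|\ge\max_{i,j}\prod_{k=1}^n|1-\ell_k(q_i,q_j)|,\qquad
\ell_k(u,v)=\frac{t_k(u)}v+\frac{t_k(v)}u.
\end{equation}
We may replace $t_k$ by $\min(t_k,1)$. Indeed, all $q_i\le1$, so each affected value of $\ell_k$ decreases and remains at least $1$.

\textbf{2. Passing to the continuum.} For $u\in(\kappa^{-1},1]$, let $\hat u$ be the smallest eigenvalue that is at least $u$, and put $t_k(u)=t_k(\hat u)$. Put $t_k=0$ elsewhere. Since $w(u,t_k(u))\le u^{1/4}$, the associated functions $F$ satisfy $\|F\|^2\le4$.

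Let $S=(\kappa^{-1},1]^2$ and $s=(n\kappa)^{-6}$. Let $\mathcal B\subset S$ be the set where $|1-\ell_k|\le s$ for some $k$. By Lemma~\ref{lem:sub}, $\mu(\mathcal B)\le C/\kappa$. For large $\kappa$, the assumption on $d$ gives $\log(\hat u/u)\le(\log\kappa)/(d-1)\le s/\kappa$. On $S\setminus\mathcal B$ it follows that
\[
|\ell_k(u,v)-\ell_k(\hat u,\hat v)|\le\frac s\kappa\,\ell_k(u,v)\le\frac2\kappa|1-\ell_k(u,v)|.
\]
Suppose that $\|R_n\|<\exp(-n\kappa^{-1/2+3\delta})$, and let $g=\frac1n\sum_k\log|1-\ell_k|$. Then \eqref{eq:product} gives
\[
g\le-\kappa^{-1/2+3\delta}+4/\kappa\quad\text{on }S\setminus\mathcal B.
\]
On $\mathcal B$ we have $g\le\log(2\kappa)$.

\textbf{3. Outside the square.} If neither variable lies in $(\kappa^{-1},1]$, then $g=0$. If one lies in this interval and the other exceeds $1$, then $0\le\ell_k<1$, so $g\le0$. If $u\le\kappa^{-1}<v\le1$, then $g\le\log(1/u)$ and $w\le u^{1/2-\delta}v^\delta$. This region and its mirror image contribute at most $C\kappa^{-1/2+2\delta}$ to $\int g\dd\mu$.

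Proposition~\ref{prop:log} now yields
\[
0\le\int g\dd\mu\le-\big(\kappa^{-1/2+3\delta}-4/\kappa\big)\mu(S\setminus\mathcal B)
+\frac{C\log(2\kappa)}\kappa+C\kappa^{-1/2+2\delta}.
\]
Since $\mu(S\setminus\mathcal B)\ge\mu\big((\frac12,1]^2\big)-C/\kappa$, the right side is negative for $\kappa\ge\kappa_0(\delta)$. This is a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:positive}}\label{app:positive}

By continuity we may assume $\beta_k>0$ for $k\ge2$. Fix an entry $(i,j)$, let $\ell_k$ be the multiplier \eqref{eq:symbol} of $L_{A_k}$, and take $e_0=1$. Put
\[
B_k=\beta_2\cdots\beta_k,\qquad w_k=\frac1{h_kB_k},\qquad m_k=\frac{h_k\ell_k}{B_k},
\]
with $B_1=1$ and $w_0=0$. Then \eqref{eq:lin} reads
\[
w_ke_k=(w_k+w_{k-1}-m_k)e_{k-1}-w_{k-1}e_{k-2}.
\]
Thus $w_1\cdots w_ne_n$ is a tridiagonal determinant. It is the Laplacian determinant, with vertex $n$ deleted, of the following multigraph on $\{0,\dots,n\}$. For each $k$, there is an edge $\{k-1,k\}$ of weight $w_k$ and an edge $\{k-1,n\}$ of weight $-m_k$. Edges of weight zero are omitted.

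Let $M=2\cdot4^n$. We claim that for some entry $(i,j)$, no ratio $m_k/w_l$ lies in $[M^{-1},M]$. If a ratio does lie there, then one of the two summands of $m_k$ from \eqref{eq:symbol} lies in $[w_l/(2M),w_lM]$. The $w_l$ do not depend on the entry, and consecutive eigenvalues differ by a factor of at least $16^{n+1}>2M^2$. For given $i,k,l$, the first summand therefore lies in this interval for at most one $j$, and symmetrically for the second summand. At most $2dn^2<d^2$ entries are excluded, which proves the claim.

Fix such an entry. Let $T^*$ be a spanning tree whose product of weights has the largest modulus $W$. The path is a spanning tree, so $W\ge w_1\cdots w_n$. Let $T$ be a tree with a different number of negative edges, and let $\phi$ be the exchange bijection from Appendix~A. By maximality, the weight of $e$ is at most that of $\phi(e)$ in modulus. At least one pair has opposite signs, and for that pair the moduli differ by a factor of at least $M$. So the product for $T$ has modulus at most $W/M$.

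All other trees contribute with the same sign as $T^*$, and there are at most $4^n$ trees. Kirchhoff's theorem gives
\[
w_1\cdots w_n|e_n|\ge W(1-4^n/M)\ge\tfrac12w_1\cdots w_n.
\]
Hence $\|R_n\|\ge\frac12$. \qed

\end{document}
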